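# Quadratic forms of high-dimensional nonstationary processes: a Hanson–Wright inequality, Gaussian invariance and the critical dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quadratic forms of a centered $p$-dimensional causal process of length $T$ with $q>2$ moments, whose functional dependence measures have tail sums of order $k^{-\alpha}$ for some $\alpha>0$. We prove a Hanson–Wright inequality, with logarithmic losses, for arbitrary coefficient matrices. We then consider polynomially many matrices with bounded entries, supported on time windows of length $M$, whose rows and columns have squared norm at most $m$. If $m$ exceeds a power of $\log T$, the forms have asymptotically the same joint law as for a Gaussian process with the same covariance, provided that $p$ is smaller by a power of $\log T$ than
$$p_*=T^{-1}\min\{(mM)^{q/4},\ (M/m)^{q/4}m^{1+\alpha q},\ M^{1+\alpha q}\}.$$
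When $m$ and $M/m$ grow polynomially and $p_*\ge1$, this threshold is sharp up to logarithms. For locally stationary processes with marginal spectra bounded away from zero, we obtain undersmoothed bootstrap confidence bands that are simultaneous in time, frequency and all entries of the spectral density matrix, up to the same threshold.

*MSC2020 subject classifications.* Primary 62M15; secondary 62M10, 60E15.

*Key words and phrases.* Functional dependence, Hanson–Wright inequality, invariance principle, locally stationary processes, simultaneous confidence bands.

## 1. Introduction

Sample autocovariances, periodograms and lag window estimates are all quadratic forms of the data. For Gaussian observations their size is governed by the inequality of Hanson and Wright (1971), and their joint law is determined by the covariance. Observed panels of time series are often nonlinear, nonstationary and heavy-tailed. This paper asks how many such series can be analyzed together before the Gaussian description breaks down.

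Let $\varepsilon_t$, $t\in\mathbb Z$, be i.i.d. random elements, let $\mathcal F_t=(\ldots,\varepsilon_{t-1},\varepsilon_t)$, and suppose that
$$X_t=(X_{t1},\ldots,X_{tp})^\top=G_t(\mathcal F_t),\qquad \mathbb EX_t=0,\qquad 1\le t\le T,\tag{1.1}$$
where $T\ge2$. For a real $T\times T$ matrix $A=(a_{st})$ put
$$Q_{A,ij}(X)=\sum_{s,t}a_{st}\{X_{si}X_{tj}-\mathbb E(X_{si}X_{tj})\}.\tag{1.2}$$

Zhang and Wu (2021) bounded the tails of (1.2) for banded Toeplitz matrices and for matrices supported on one diagonal, assuming $q>4$ moments. They derived uniform rates for a local spectral density estimate with time window $M$ and lag window $m$. For general cross-sectional dependence, their bound has the Gaussian order only if $pT\lesssim(M/m)^{q/4}$, apart from logarithms. They left distribution theory and simultaneous confidence bands as an open problem.

We solve that problem and show that the correct boundary is
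$$p_*=\frac1T\min\big\{(mM)^{q/4},\ (M/m)^{q/4}m^{1+\alpha q},\ M^{1+\alpha q}\big\},\tag{1.3}$$
where $\alpha$ measures the decay of temporal dependence. For $\alpha\ge1/2-1/q$ this exceeds the earlier range by the factor $m^{q/2}$.

The statistical results follow from two general theorems, valid for every $q>2$ and $\alpha>0$. Theorem 5.1 is a Hanson–Wright inequality that needs no band or Toeplitz structure. Theorem 5.3 is an invariance principle. It says that, for large $m$ and for $p$ below $p_*$ by logarithmic factors, $X$ can be replaced by a Gaussian process in the joint law of many windowed quadratic forms. Theorem 3.2 shows that each of the three terms in (1.3) is needed, already for lag window estimates of stationary processes with polynomial bandwidths.

Other tail bounds for quadratic forms under functional dependence are due to Xiao and Wu (2012) and Bonnerjee, Karmakar and Wu (2024), both for scalar series. Adamczak (2015) allowed arbitrary matrices under convex concentration, which forces sub-Gaussian tails. For independent variables, invariance principles for polynomials were developed by Rotar' (1979) and Mossel, O'Donnell and Oleszkiewicz (2010), and Koike (2019) treated maxima of quadratic forms. For time series, Zhang and Wu (2017) and Zhang and Cheng (2018) approximated maxima of sums. Wu (2026) compared maxima of Euclidean norms of moving sums with their Gaussian counterparts.

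Simultaneous inference for a scalar spectrum was studied by Liu and Wu (2010) and Kreiss, Leucht and Paparoditis (2024) under stationarity, and by Yang and Zhou (2022) on a time–frequency grid under local stationarity and geometric dependence. For stationary high-dimensional series, Krampe and Paparoditis (2022) tested coherences and partial coherences at separated frequencies. Chang, Jiang, McElroy and Shao (2022) obtained a Gaussian approximation and a bootstrap over all frequencies and entries, under stationarity, sub-Gaussian tails and geometric mixing. Those conditions permit exponentially large $p$. Our concern is the boundary created by polynomial moments and polynomial dependence.

Section 2 defines the dependence measures. Section 3 gives convergence rates and their sharpness, and Section 4 constructs the confidence bands. Section 5 contains the two general theorems. All proofs are in the Appendix.

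We write $\|\cdot\|_q$ for the $L^q$ norm and $|\cdot|_q$ for the $\ell^q$ norm of a vector. For a matrix, $|A|_\infty$ is the largest absolute entry and $|A|_{\rm row}$ is the largest Euclidean norm of a row or column. The Frobenius and operator norms are $|A|_F$ and $|A|_{\rm op}$. Put $X_{\cdot j}=(X_{1j},\ldots,X_{Tj})^\top$ and $\iota=\sqrt{-1}$. Positive constants $c,C$ may change between occurrences. They depend only on $q$, $\alpha$ and, in asymptotic statements, on the quantities held fixed.

## 2. High-dimensional processes and dependence measures

Let $X_t^{(r)}$ be $X_t$ with $\varepsilon_r$ replaced by an independent copy $\varepsilon_r'$. Following Wu (2005) and Zhang and Wu (2021), define
$$\delta_{l,q,j}=\max_t\|X_{tj}-X_{tj}^{(t-l)}\|_q,\qquad \|X_{\cdot j}\|_{q,\alpha}=\sup_{k\ge0}(k+1)^\alpha\sum_{l\ge k}\delta_{l,q,j},$$
and $\Phi_{q,\alpha}=\max_j\|X_{\cdot j}\|_{q,\alpha}$. Define $\||X_\cdot|_\infty\|_{q,\alpha}$ in the same way from $|X_t-X_t^{(t-l)}|_\infty$.

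Throughout, $q>2$, $\alpha>0$ and $\Phi_{q,\alpha}<\infty$. Set $q_0=4$ if $q>4$ and $q_0=(q+2)/2$ otherwise, so that $2<q_0<q$. Our bounds involve
$$\sigma=\Phi_{q_0,0},\qquad \Psi=\Big(\sum_{j=1}^p\|X_{\cdot j}\|_{q,\alpha}^q\Big)^{1/q}\wedge\||X_\cdot|_\infty\|_{q,\alpha}.$$
These satisfy $\sigma\le\Phi_{q,\alpha}\le\Psi\le p^{1/q}\Phi_{q,\alpha}$. Dependence between the components is unrestricted.

Local stationarity is assumed only in Section 4. It means that $X_t=X_t(t/T)$, where $X_t(u)=G(u,\mathcal F_t)$ is centered and
$$\max_j\|X_{0j}(u)-X_{0j}(v)\|_2\le\mathcal K|u-v|,\qquad u,v\in[0,1].\tag{2.1}$$
In that case the dependence measures are defined with a supremum over $u$. The spectral density matrix is
$$F(u,\theta)=\frac1{2\pi}\sum_{l\in\mathbb Z}\mathbb E\{X_0(u)X_l(u)^\top\}e^{-\iota l\theta}.$$

## 3. Estimation of autocovariance and spectral density matrices

Let $1\le m\le M\le T$ be integers with $M$ even. For $M/(2T)\le u\le1-M/(2T)$, let $I(u)=\{\lfloor Tu\rfloor-M/2+1,\ldots,\lfloor Tu\rfloor+M/2\}$. Suprema of estimates over $u$ refer to this range. Let $K$ be an even kernel with $|K|\le1$ that vanishes outside $[-1,1]$. The estimates are
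$$\hat\Gamma_l(u)=\frac1M\sum_{t,\,t+l\in I(u)}X_tX_{t+l}^\top,\qquad 
\hat F(u,\theta)=\frac1{2\pi M}\sum_{s,t\in I(u)}K\Big(\frac{t-s}m\Big)e^{-\iota(t-s)\theta}X_sX_t^\top .$$
Their maximal stochastic errors are
$$\psi_T=\max_{0\le l<M}\sup_u|\hat\Gamma_l(u)-\mathbb E\hat\Gamma_l(u)|_\infty,\qquad \varphi_T=\sup_{u,\theta}|\hat F(u,\theta)-\mathbb E\hat F(u,\theta)|_\infty .$$

**Theorem 3.1.** *Let $0<\eta<1$ and $\ell=\log(3pT/\eta)$. Each of the following holds with probability at least $1-\eta$:*
$$\psi_T\le C\ell^4M^{-1/2}\big\{\sigma^2+\Psi^2(T/\eta)^{2/q}(M^{-1/2}+M^{-2/q-2\alpha})\big\},$$
$$\varphi_T\le C\ell^4(m/M)^{1/2}\big\{\sigma^2+\Psi^2(\eta p_*)^{-2/q}\big\}.$$

If $\Phi_{q,\alpha}\le1$ and $p\le p_*$, then $\varphi_T$ has the Gaussian order $(m/M)^{1/2}$ up to logarithms. The next theorem shows that this range cannot be enlarged by a power of $T$.

**Theorem 3.2.** *Fix $D\ge1$ and $c_0>0$. Let $K$ be fixed, nonnegative and continuous at $0$, with $K(0)=1$. Suppose that $m\wedge(M/m)\ge T^{c_0}$. There is $C^*=C^*(q,\alpha,D)$ with the following property. If*
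$$p\ge\{p_*\vee(M/T)\}(\log T)^{C^*},$$
*then there are stationary processes (1.1), indexed by $T$, such that*
$$\mathbb P\big\{\varphi_T\ge(\log T)^D(m/M)^{1/2}\big\}\to1.$$
*They have i.i.d. component series, satisfy $\Phi_{q,\alpha}\le1$, and their marginal spectral densities converge uniformly to a positive constant.*

*The three terms of the critical dimension.* Each corresponds to one construction in the proof. The first comes from a single outlying observation, and the second from a burst lasting about $m$ periods. The third comes from a rare, slight change of the dynamics that persists through a time window.

*Effect of the lag window.* If $\alpha\ge1/2-1/q$, then $p_*=(mM)^{q/4}/T$, which increases with $m$. The square of one outlier enters $\hat F$ with a weight that does not depend on $m$, whereas the Gaussian fluctuation grows with $m$. For example, take $q=8$, $\alpha=1$, $M\asymp T^{0.6}$ and $m\asymp T^{0.3}$. The condition $pT\lesssim(M/m)^{q/4}$ then fails even for $p=1$, while $p_*\asymp T^{0.8}$.

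## 4. Simultaneous confidence bands

Consider the studentized deviation
$$\mathcal T=\Big(\frac Mm\Big)^{1/2}\sup_{u,\theta}\max_{i,j}\frac{|\hat F_{ij}(u,\theta)-F_{ij}(u,\theta)|}{\{\hat F_{ii}(u,\theta)\hat F_{jj}(u,\theta)\}^{1/2}}.$$
By the invariance principle, its law can be estimated from second moments alone.

Let $k=\lceil\exp(\sqrt{\log T})\rceil$. Put $[t]=t$ for $t\le T$ and $[t]=t-M$ for $t>T$. With i.i.d. standard normal $e_{r,t}$ independent of the data, generate
$$Z_t^*=(kM)^{-1/2}\sum_{r=0}^{M-1}X_{[t+r]}\sum_{h=0}^{k-1}e_{r,t+h},\qquad1\le t\le T.\tag{4.1}$$
The moving-average multipliers are as in the dependent wild bootstrap of Shao (2010). Let $\hat F^*$ be the estimate computed from $Z^*$. Define $\mathcal T^*$ like $\mathcal T$, with numerator $|\hat F^*_{ij}-\mathbb E^*\hat F^*_{ij}|$ and the same denominator. Here $\mathbb P^*$ and $\mathbb E^*$ are conditional on the data. Under the conditions below, the denominators are positive with probability tending to one.

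**Theorem 4.1.** *Assume (2.1) and $\Phi_{q,\alpha}\le1$. Fix $c_0>0$, $0<\alpha'\le\alpha$ and a kernel with $|1-K(x)|\le C|x|^{\alpha'}$. Suppose that $F_{jj}(u,\theta)\ge c_0$ for all $j,u,\theta$, and that*
$$\frac mM+\frac M{m^{1+2\alpha'}}+\frac{\mathcal K^2M^3}{T^2}\le T^{-c_0}.\tag{4.2}$$
*There is $C_*=C_*(q,\alpha)$ such that, if $p\le p_*(\log T)^{-C_*}$, then $\mathcal T=O_{\mathbb P}(\sqrt{\log T})$ and*
$$\sup_x|\mathbb P(\mathcal T\le x)-\mathbb P^*(\mathcal T^*\le x)|\to0\quad\text{in probability}.$$
*For fixed $\tau\in(0,1)$, the conditional $(1-\tau)$-quantile $\hat c$ of $\mathcal T^*$ satisfies*
$$\mathbb P\Big\{|\hat F_{ij}-F_{ij}|\le\hat c\,\big(m\hat F_{ii}\hat F_{jj}/M\big)^{1/2}\ \text{ for all }u,\theta,i,j\Big\}\to1-\tau.$$

**Remark 1.** The last two terms of (4.2) are undersmoothing conditions. If $\mathcal K\asymp1$, there are admissible bandwidths with polynomially large $p_*$ whenever $q>3$ and $\alpha>1/(2q)$: take both $M$ and $m$ slightly below $T^{2/3}$ on the power scale. If $\mathcal K=0$, every $q>2$ and $\alpha>0$ is allowed, with $M\asymp T$ and $m$ slightly smaller. Thus the bands can be valid when $\hat F$ has infinite variance.

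**Remark 2.** Declare $F_{ij}(u,\theta)\ne0$ when the sample coherence exceeds $\hat c(m/M)^{1/2}$ in modulus. Under Theorem 4.1, this rule has asymptotic familywise error at most $\tau$ over all pairs, times and frequencies.

## 5. Hanson–Wright inequality and invariance principle

**Theorem 5.1.** *Let $1\le m\le T$ and $m\le\rho^2\le mT$. Let $\mathcal A$ be a finite family of real $T\times T$ matrices with*
$$|A|_\infty\le1,\qquad|A|_{\rm row}^2\le m,\qquad|A|_F\le\rho.\tag{5.1}$$
*For $0<\eta<1$ put $\ell=\log(3pT|\mathcal A|/\eta)$, $\Lambda=\Psi(T/\eta)^{1/q}$, $M=m\vee(\rho^2/m)$ and*
$$L_1=1+M^{1/2-1/q-\alpha},\qquad L_2=1+m^{1/2-1/q-\alpha}+m^{1/4}M^{1/4-1/q-\alpha}.$$
*Then, with probability at least $1-\eta$,*
$$\max_{A\in\mathcal A}\max_{i,j}|Q_{A,ij}(X)|\le C\ell^4\big(\sigma^2\rho+\sigma\Lambda L_1\sqrt m+\Lambda^2L_2^2\big).$$

**Corollary 5.2.** (i) *If $\alpha\ge1/2-1/q$, then for every real $T\times T$ matrix $A$, with probability at least $1-\eta$,*
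$$\max_{i,j}|Q_{A,ij}(X)|\le C\log^4(3pT/\eta)\big(\sigma^2|A|_F+\sigma\Lambda|A|_{\rm row}+\Lambda^2|A|_\infty\big).$$
(ii) *Let $\alpha>0$ and $1\le m\le M\le T$. If (5.1) holds with $\rho^2=mM$, then with probability at least $1-\eta$,*
$$\max_{A,i,j}|Q_{A,ij}(X)|\le C\ell^4\sqrt{mM}\,\{\sigma^2+\Psi^2(\eta p_*)^{-2/q}\}.$$

Let $\mathcal A(M,m)$ be the class of matrices with $|A|_\infty\le1$ and $|A|^2_{\rm row}\le m$ that vanish outside $I_A\times I_A$, for some interval $I_A$ of at most $M$ time points. For a finite $\mathcal A\subset\mathcal A(M,m)$ write
$$\mathbf Q(X)=(mM)^{-1/2}\big(Q_{A,ij}(X)\big)_{A\in\mathcal A,\ i,j\le p}.$$
The Lévy distance $d(U,V)$ between two random vectors is the infimum of those $\epsilon>0$ for which $\mathbb P(U\le x)\le\mathbb P(V\le x+\epsilon)+\epsilon$ for all vectors $x$, and likewise with $U$ and $V$ exchanged. Inequalities and shifts are coordinatewise.

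**Theorem 5.3.** *Assume $\Phi_{q,\alpha}\le1$ and $1\le m\le M\le T$. Let $\mathcal A\subset\mathcal A(M,m)$ be finite, and let $Z$ be a centered Gaussian array with the covariance of $X$. Then*
$$d\{\mathbf Q(X),\mathbf Q(Z)\}\le C\log^4(3pT|\mathcal A|)\Big(\frac1m+\frac{\Psi^q}{p_*}\Big)^{c},$$
*where $c,C>0$ depend only on $q$ and $\alpha$, and $\Psi^q\le p$.*

The term $1/m$ cannot be dropped, since the law of a sample variance depends on fourth cumulants. There is no requirement that $m/M\to0$. The case $m=M$ includes periodogram ordinates, for which $\mathbf Q(Z)$ is not approximately normal.

**Remark 3.** In the setting of Theorem 3.2 with polynomial $p$, the Gaussian process $Z$ has $\varphi_T=O_{\mathbb P}\{(m\log T/M)^{1/2}\}$, by the Gaussian inequality recalled in Appendix C. Hence invariance fails beyond $p_*$.

The threshold $1/2-1/q$ in Corollary 5.2(i) is also sharp. If (i) held for a smaller $\alpha$, the proof of Theorem 3.1 would give $\varphi_T=O_{\mathbb P}\{(m/M)^{1/2}\log^4T\}$ for $pT\asymp(mM)^{q/4}$. This contradicts Theorem 3.2 with $D=5$, $M\asymp T$ and $m\asymp T^{1-c}$ for small $c$. The same threshold occurs for linear statistics in Wu and Wu (2016).

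## 6. Concluding remarks

The dimension (1.3) governs both the size and the distribution of second-order statistics under polynomial moments and polynomial dependence. We have not optimized the powers of the logarithms or the exponent $c$ in Theorem 5.3. Sharpness refers to the worst case in the class $\Phi_{q,\alpha}\le1$ and to the usual quadratic estimates. Particular models, or robust estimates, may tolerate larger dimensions.

## Appendix A: Proof of Theorem 5.1 and Corollary 5.2

Write $\mathbb E_r=\mathbb E(\cdot\mid\varepsilon_r,\varepsilon_{r+1},\ldots)$. Our martingales run in the direction of decreasing $r$. Put
$$\xi_{t,l,j}=X_{tj}-X_{tj}^{(t-l)},\qquad D_{t,l,j}=\mathbb E_{t-l}\xi_{t,l,j}=(\mathbb E_{t-l}-\mathbb E_{t-l+1})X_{tj}.$$
Then $X_{tj}=\sum_{l\ge0}D_{t,l,j}$ and $\|D_{t,l,j}\|_q\le\delta_{l,q,j}$. Orthogonality for fixed $l$ gives
$$\|w^\top X_{\cdot j}\|_2\le|w|_2\Phi_{2,0},\qquad w\in\mathbb R^T.\tag{A.1}$$

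We shall bound the square function of a quadratic form by nonnegative forms $\sum a_{st}^2u_sv_t$ in finitely dependent sequences, and then control those through their level sets. The first lemma is a variant of the inequalities of Bercu and Touati (2008) and Delyon (2009).

**Lemma A.1.** *Let $\psi(x)=x^2\wedge|x|$, let $(d_r)$ be a finite martingale difference sequence, and let $h,z>0$. With probability at least $1-2e^{-z}$, all its partial sums are bounded in absolute value by*
$$hz+h\sum_r\big[\psi(d_r/h)+\mathbb E\{\psi(d_r/h)\mid\text{past}\}\big].$$

*Proof.* Checking the cases $|x|\le1$, $x>1$ and $x<-1$ gives $e^{x-\psi(x)}\le1+x+\psi(x)$. Hence the exponentials of the partial sums of $d_r/h-\psi(d_r/h)-\mathbb E\{\psi(d_r/h)\mid\text{past}\}$ form a supermartingale. Apply the maximal inequality, and repeat for $-d_r$. ∎

Call a random vector $u\in[0,\infty)^T$ *$k$-separated* if, within each residue class modulo $k$, its entries are independent. Put $N_u(y)=\#\{t:u_t>y\}$. Hölder's inequality for the decreasing rearrangement of $u$ gives, for $\kappa>0$ and $1\le b\le q/2$,
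$$\int_0^\infty by^{b-1}\{\kappa\wedge N_u(y)\}\,dy\le\kappa^{1-2b/q}|u|_{q/2}^b.\tag{A.2}$$
From now on $z\ge2+\log T$.

**Lemma A.2.** *Let $u$ be $k$-separated, let $w\in[0,1]^T$ be deterministic, and put $\kappa=2kz$. Outside an event of probability at most $2T^2e^{-z}$, for all $y\ge0$ and $1\le b\le q/2$,*
$$\sum_tw_t1\{u_t>y\}\le2\sum_tw_t\mathbb P(u_t>y)+\min\{\kappa,|w|_1,N_u(y)\},\tag{A.3}$$
$$\sum_tw_tu_t^b\le2\sum_tw_t\mathbb Eu_t^b+(\kappa\wedge|w|_1)^{1-2b/q}|u|_{q/2}^b.\tag{A.4}$$

*Proof.* Let $N(y)$ be the left side of (A.3) restricted to one residue class, and let $\mu(y)=\mathbb EN(y)$. Since $\mathbb Ee^{N(y)}\le e^{2\mu(y)}$, we have $\mathbb P\{N(y)>2\mu(y)+z\}\le e^{-z}$. Use this at the points $y_i=\inf\{y\ge0:\mu(y)\le i\}$, $1\le i\le T+1$. Right continuity gives $\mu(y_i)\le i$.

For any $y$, take $i=\lfloor\mu(y)\rfloor+1$. Then $N(y)\le N(y_i)\le2\mu(y)+2z$. Sum over the at most $k\wedge T$ nonempty classes. The left side of (A.3) is also at most $|w|_1\wedge N_u(y)$, so (A.3) follows. Integration and (A.2) give (A.4). ∎

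Define the weights
$$g_1(k)=(k\wedge M)^{1/2-1/q},\qquad g_2(k)=\begin{cases}(k\wedge m)^{1/2-1/q},&q\le4,\\(k\wedge m)^{1/4}(k\wedge M)^{1/4-1/q},&q>4.\end{cases}$$

**Lemma A.3.** *Let $A$ satisfy (5.1). Let $u$ be $k$-separated and $v$ be $k'$-separated, with an arbitrary joint law. Suppose that $\|u_t\|_{q_0/2}\le d^2$ and $\|v_t\|_{q_0/2}\le d'^2$ for all $t$. Put $U=|u|_{q/2}^{1/2}$ and $V=|v|_{q/2}^{1/2}$. Outside an event of probability at most $CT^3e^{-z}$,*
$$\Big(\sum_{s,t}a_{st}^2u_sv_t\Big)^{1/2}\le Cz\Big[\{\sqrt\rho\,d+g_2(k)U\}\{\sqrt\rho\,d'+g_2(k')V\}+\sqrt m\{d\,g_1(k')V+d'g_1(k)U\}\Big].$$

*Proof.* By symmetry assume $k\le k'$. Put $\kappa=2kz$, $h=\kappa\wedge m$ and $H=\kappa\wedge M$, and define $\kappa',h',H'$ in the same way from $k'$. Let $R_s=\sum_ta_{st}^2$ and $R'_t=\sum_sa_{st}^2$, and set
$$E_u(y)=\sum_s(\kappa'\wedge R_s)1\{u_s>y\}\le h'N_u(y),\qquad E_v(y)=\sum_t(\kappa\wedge R'_t)1\{v_t>y\}\le hN_v(y).$$

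We bound $\sum a_{st}^21\{u_s>y\}1\{v_t>y'\}$ in three ways. Applying (A.3) in every column gives the bound $2\sum a_{st}^2\mathbb P(u_s>y)1\{v_t>y'\}+E_v(y')$. Applying it in every row gives the symmetric bound. The sum is also at most $N_u(y)N_v(y')$. Integration over $y,y'\ge0$ yields
$$\sum a_{st}^2u_sv_t\le2d^2\sum_tR_t'v_t+2d'^2\sum_sR_su_s+\mathcal I,$$
where
$$\mathcal I=\iint\min\{E_u(y),E_v(y'),N_u(y)N_v(y')\}\,dy\,dy'.$$
By (A.4) with weights $R_s/m$, we have $\sum R_su_s\le2\rho^2d^2+m\,g_1(\kappa)^2U^2$. The term in $v$ is similar. It remains to bound $\mathcal I$.

Suppose that $q\le4$, and put $\theta=1-2/q\le1/2$. The integrand is at most
$$(h'N_u)^\theta(hN_v)^\theta(N_uN_v)^{1-2\theta}=(hh')^\theta(N_uN_v)^{2/q}.$$
With $u_{(1)}\ge u_{(2)}\ge\cdots$, Hölder's inequality gives
$$\int N_u^{2/q}\,dy\le\sum_iu_{(i)}i^{-\theta}\le(1+\log T)^\theta U^2.$$
Hence $\mathcal I\le Cz^2g_2(k)^2g_2(k')^2U^2V^2$, as required.

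Suppose that $q>4$. Let $\mu_u(y)=\sum R_s\mathbb P(u_s>y)$ and $\mu_v(y)=\sum R'_t\mathbb P(v_t>y)$. Apply (A.3) with weights $(\kappa'\wedge R_s)/h'$ and $(\kappa\wedge R_t')/h$. Since $(h'\kappa)\wedge(mM)=h'H$ and $(h\kappa')\wedge(mM)\le h'H'$, we obtain
$$E_u\le2\mu_u+h'(H\wedge N_u),\qquad E_v\le2\mu_v+h'(H'\wedge N_v).$$
Together with $E_v\le hN_v$, these give
$$E_u\wedge E_v\le\min\{2\mu_u,\ 2\mu_v+h'(H'\wedge N_v)\}+\min\{(h'H)\wedge(h'N_u),\ (h'H)\wedge(hN_v)\}.$$
For nonincreasing $f_1,f_2\ge0$, the Cauchy–Schwarz inequality for their inverse functions gives
$$\iint f_1(y)\wedge f_2(y')\,dy\,dy'\le\Big(\int2yf_1\,dy\Big)^{1/2}\Big(\int2yf_2\,dy\Big)^{1/2}.$$
Now $\int2y\mu_u\,dy\le\rho^2d^4$, and similarly for $v$. So (A.2) yields
$$\mathcal I\le C\rho d^2\{\rho d'^2+g_2(\kappa')^2V^2\}+(hh')^{2/q}(h'H)^{1-4/q}U^2V^2.$$
Because $m\le M$ and $\kappa\le\kappa'$, we have $H/h\le H'/h'$. Thus $h'H\le(hHh'H')^{1/2}$, and the last term is at most $g_2(\kappa)^2g_2(\kappa')^2U^2V^2$. Finally, $g_i(\kappa)\le(2z)^{1/2}g_i(k)$ for $i=1,2$, which completes the proof. ∎

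*Proof of Theorem 5.1.* We may assume $\Psi>0$, and by scaling that $\Lambda=1$. Put $B=\sigma^2\rho+\sigma L_1\sqrt m+L_2^2\ge1$.

Replace $X_t$ by $\mathbb E_{t-n+1}X_t$, where $n=\lceil e^{C\ell}\rceil$. This increases no dependence measure. It changes $\max|Q_{A,ij}|$ by a variable with mean at most $4p^2T^2n^{-\alpha}\le\eta/4$, and so by at most $1$ outside probability $\eta/4$. We may therefore assume $\xi_{t,l,j}=0$ for $l\ge n$.

The lemmas will be applied at most $e^{C\ell}$ times. Taking $z$ to be a large multiple of $\ell$, all their conclusions hold together outside probability $\eta/4$.

*Step 1: Envelopes.* Let $\nu=2\wedge(q/2)$, and define
$$\zeta_{t,l,j}=\max_{r\ge t-l}(\mathbb E_r\xi_{t,l,j}^2)^{1/2},\qquad\tilde\zeta_{t,l,j}=\zeta_{t,l,j}+(\mathbb E_{t-l+1}|\xi_{t,l,j}|^{2\nu})^{1/(2\nu)}.$$
Both are functions of $\varepsilon_{t-l},\ldots,\varepsilon_t$. As sequences in $t$ they are therefore $(l+1)$-separated. The inequalities of Doob and Jensen give $\|\zeta_{t,l,j}\|_{q_0}\le C\delta_{l,q_0,j}$ and $\|\tilde\zeta_{t,l,j}\|_q\le C\delta_{l,q,j}$. If $q>4$, they also give $\|\tilde\zeta_{t,l,j}\|_4\le C\delta_{l,4,j}$.

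The function $g_i(k)k^{-\alpha}$ is a piecewise power, so its maximum over $[1,M]$ is at most $L_i$. Also, $g_i$ is constant beyond $M$. Summing over dyadic ranges of $l$ gives
$$\sum_lg_i(l+1)\delta_{l,q,j}\le C\ell L_i\|X_{\cdot j}\|_{q,\alpha}.$$
Hence $\max_j\sum_lg_i(l+1)|\tilde\zeta_{\cdot,l,j}|_q$ has $L^q$ norm at most $C\ell L_iT^{1/q}\Psi$. To obtain the first alternative in $\Psi$, sum $q$th moments over $j$. To obtain the second, use the common envelope built from $\max_j|\xi_{t,l,j}|$. By Markov's inequality, outside probability $\eta/4$,
$$\max_j\sum_lg_i(l+1)|\tilde\zeta_{\cdot,l,j}|_q\le C\ell L_i,\qquad i=1,2.\tag{A.5}$$
Lemma A.3 now gives, for all $A\in\mathcal A$ and all pairs of components $i,j$,
$$\sum_{l,l'}\Big(\sum_{s,t}a_{st}^2\zeta_{s,l,i}^2\zeta_{t,l',j}^2\Big)^{1/2}\le C\ell^3B.\tag{A.6}$$

*Step 2: Linear forms.* Fix $A,s,j$. Put $Y_l=\sum_ta_{st}D_{t,l,j}$ and $V_l=\sum_ta_{st}^2\zeta_{t,l,j}^2$. Since $\mathbb E_rD_{t,l,j}^2\le\zeta_{t,l,j}^2$ for $r\ge t-l$, conditional orthogonality gives $\mathbb E_rY_l^2\le(\mathbb E_rY_l)^2+V_l$. For the same reason, Lemma A.1 gives
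$$\max_r|\mathbb E_rY_l|\le hz+2V_l/h.$$
Use this for all $h$ in a dyadic grid from $1/(nzT)$ to $e^{C\ell}$. By (A.5), the grid extends beyond $(V_l/z)^{1/2}$. Optimizing over it gives $\max_r|\mathbb E_rY_l|\le4(zV_l)^{1/2}+3/(nT)$. Summing over $l<n$, we obtain
$$\beta_s:=\max_r\{\mathbb E_r(AX_{\cdot j})_s^2\}^{1/2}\le C\ell^{1/2}\sum_l\Big(\sum_ta_{st}^2\zeta_{t,l,j}^2\Big)^{1/2}+\frac3T.\tag{A.7}$$
The same argument applies to $A^\top$.

*Step 3: The martingale.* Let $S=X_{\cdot i}^\top AX_{\cdot j}$. Then $S-\mathbb ES=\sum_rd_r$, where $d_r=\mathbb E_r(S-S^{(r)})$. With $\Delta=X-X^{(r)}$,
$$S-S^{(r)}=\Delta_{\cdot i}^\top AX^{(r)}_{\cdot j}+X_{\cdot i}^{(r)\top}A\Delta_{\cdot j}+\Delta_{\cdot i}^\top A\Delta_{\cdot j}.$$
Put $\chi_{t,r,j}=(\mathbb E_r\xi^2_{t,t-r,j})^{1/2}$ for $t\ge r$, and zero otherwise. Note that $\mathbb E_r(AX^{(r)}_{\cdot j})_s^2=\mathbb E_{r+1}(AX_{\cdot j})_s^2$. The conditional Cauchy–Schwarz inequality gives $|d_r|\le U_r+U_r'+J_r$, where
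$$U_r=\sum_s\chi_{s,r,i}\{\mathbb E_{r+1}(AX_{\cdot j})_s^2\}^{1/2},\qquad J_r=\sum_{s,t}|a_{st}|\chi_{s,r,i}\chi_{t,r,j},$$
and $U_r'$ is the transposed version of $U_r$.

The factors in braces are predictable. Hence both $U_r$ and $(\mathbb E_{r+1}U_r^2)^{1/2}$ are at most $\sum_{s\ge r}\zeta_{s,s-r,i}\beta_s$. Minkowski's inequality and (A.5)–(A.7) give
$$\Big\{\sum_r(U_r^2+\mathbb E_{r+1}U_r^2)\Big\}^{1/2}\le2\sum_l\Big(\sum_s\zeta_{s,l,i}^2\beta_s^2\Big)^{1/2}\le C\ell^{7/2}B.\tag{A.8}$$
The same bound holds for $U'_r$.

Next let $w_t=1\wedge(R_t+R_t')$, with $R_t,R_t'$ as in the proof of Lemma A.3. Then $|a_{st}|\le(w_sw_t)^{1/4}$ and $|w|_1\le2\rho^2$. Thus $J_r$ is at most the product of $\sum_sw_s^{1/4}\chi_{s,r,i}$ and $\sum_tw_t^{1/4}\chi_{t,r,j}$. The conditional and the ordinary Minkowski inequalities give
$$\Big\{\sum_r(J_r^\nu+\mathbb E_{r+1}J_r^\nu)\Big\}^{1/\nu}\le C\max_j\Big\{\sum_l\Big(\sum_tw_t^{\nu/2}\tilde\zeta_{t,l,j}^{2\nu}\Big)^{1/(2\nu)}\Big\}^2\le C\ell^{5/2}B.\tag{A.9}$$
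For $q\le4$ the last step is (A.5), because $2\nu=q$. For $q>4$, use (A.4) with $b=2$ and the inequality $(k\wedge mM)^{1/4-1/q}\le g_2(k)$. They bound the $l$th summand by
$$C\sqrt\rho\,\delta_{l,4,j}+C\ell^{1/4}g_2(l+1)|\tilde\zeta_{\cdot,l,j}|_q,$$
and (A.5) applies again.

Finally, $\psi(3x)\le9\psi(x)$ and $\psi(x)\le x^2\wedge|x|^\nu$. Therefore
$$\psi(d_r/h)\le9\{(U_r/h)^2+(U_r'/h)^2+(J_r/h)^\nu\}.$$
Lemma A.1 with $h=\ell^3B$, together with (A.8) and (A.9), gives $|S-\mathbb ES|\le C\ell^4B$. ∎

*Proof of Corollary 5.2.* For (i), scale $A$ so that $|A|_\infty=1$, and note that $L_1,L_2\le3$. For (ii), use
$$T^{1/q}L_1\le2M^{1/2}p_*^{-1/q},\qquad T^{1/q}L_2\le3(mM)^{1/4}p_*^{-1/q}.$$
Both follow directly from (1.3). ∎

## Appendix B: Proof of Theorem 5.3

Put $\ell=\log(3pT|\mathcal A|)$. For an index $a=(A,i,j)$ and a $T\times p$ array $w$, let $S_a(w)=(mM)^{-1/2}w_{\cdot i}^\top Aw_{\cdot j}$. Fix a smooth function $\phi$ with values in $[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $\beta>0$ define
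$$f_x(v)=\phi\Big(\sum_ae^{\beta(v_a-x_a)}\Big).$$
This function lies between the indicators of $\{v\le x-2\ell/\beta\}$ and $\{v\le x+1/\beta\}$. Therefore
$$d(U,V)\le3\ell/\beta+\sup_x|\mathbb Ef_x(U)-\mathbb Ef_x(V)|.\tag{B.1}$$
For the covariance matrix $\Sigma$ of an array, $\Sigma^{ij}$ denotes the $T\times T$ block belonging to components $i$ and $j$.

**Lemma B.1.** *Let $Z,Z'$ be centered Gaussian arrays with covariances $\Sigma,\Sigma'$, whose diagonal blocks have operator norm at most $2$. If $\max_{i,j}|\Sigma^{ij}-\Sigma'^{ij}|_{\rm op}\le\Delta$, then $d\{\mathbf Q(Z),\mathbf Q(Z')\}\le C\ell\Delta^{1/3}$.*

*Proof.* Take $Z$ and $Z'$ independent, and let $W=\sqrt\tau Z+\sqrt{1-\tau}Z'$. Differentiate $\mathbb Ef_x\{\mathbf Q(W)\}$ in $\tau$ and integrate by parts. The terms containing first derivatives of $f_x$ cancel against the derivative of the centering, since
$$\frac d{d\tau}\mathbb ES_a(W)=\tfrac12\operatorname{tr}\{(\Sigma-\Sigma')\nabla^2S_a\}.$$
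What remains is
$$\tfrac12\sum_{a,a'}\mathbb E\big[\partial_a\partial_{a'}f_x\{\mathbf Q(W)\}\ \nabla S_a(W)^\top(\Sigma-\Sigma')\nabla S_{a'}(W)\big].$$
We have $\sum_{a,a'}|\partial_a\partial_{a'}f_x|\le C\beta^2$. Each gradient involves at most two components. Hence the bilinear factor is at most
$$4\Delta(mM)^{-1}\max_{A,j}\big(|AW_{\cdot j}|_2^2\vee|A^\top W_{\cdot j}|_2^2\big).$$
Each of these squared Gaussian norms has mean at most $2mM$, and so has sub-exponential norm at most $CmM$. The expected maximum is thus at most $C\ell mM$, and the derivative is at most $C\beta^2\ell\Delta$ in absolute value. Take $\beta=\Delta^{-1/3}$ in (B.1). ∎

The next lemma uses Slepian–Stein interpolation, as in Röllin (2013), Chernozhukov, Chetverikov and Kato (2013) and Zhang and Cheng (2018).

**Lemma B.2.** *Let $k\le2m^{1/100}$. Let $Y_t$ be centered functions of $\varepsilon_{t-k+1},\ldots,\varepsilon_t$, with $|Y_t|_\infty\le2k$ and $\Phi_{2,0}(Y)\le1$. If $Z'$ is centered Gaussian with the covariance of $Y$, then $d\{\mathbf Q(Y),\mathbf Q(Z')\}\le C\ell^3m^{-1/20}$.*

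*Proof.* Take $\beta=m^{1/12}$, and let $Z'$ be independent of $Y$. Put
$$f(w)=f_x\big((S_a(w)-\mathbb ES_a(Y))_a\big),\qquad W=\sqrt\tau Y+\sqrt{1-\tau}Z'.$$
Let $\mathcal B_t$ be the set of arrays bounded by $2k$ and supported on times within $2k$ of $t$. Define
$$\mathcal D_t=\sup\{|\nabla^3f(W+y)[y_1,y_2,y_3]|:\ y,y_1,y_2,y_3\in\mathcal B_t\}.$$
For fixed $t$, let $Y^0,Y^1,Y^2$ be the restrictions of $Y$ to the times $s=t$, $|s-t|<k$ and $|s-t|<2k$, respectively. Let $\tilde Y$ be an independent copy of $Y$. Gaussian integration by parts gives
$$\frac d{d\tau}\mathbb Ef(W)=\frac12\sum_t\big\{\tau^{-1/2}\mathbb E\nabla f(W)[Y^0]-\mathbb E\nabla^2f(W)[\tilde Y^0,\tilde Y^1]\big\}.$$

The array $W-\sqrt\tau Y^1$ is independent of the centered array $Y^0$. By Taylor's formula, the first term in braces therefore equals
$$\mathbb E\nabla^2f(W-\sqrt\tau Y^2)[Y^0,Y^1]+O(\mathbb E\mathcal D_t).$$
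The array $W-\sqrt\tau Y^2$ is independent of $(Y^0,Y^1)$, so this pair may be replaced by $(\tilde Y^0,\tilde Y^1)$. Moving the argument back to $W$ costs another $O(\mathbb E\mathcal D_t)$. Thus
$$\Big|\frac d{d\tau}\mathbb Ef(W)\Big|\le C\,\mathbb E\sum_t\mathcal D_t.\tag{B.2}$$

Let $\Gamma=\max_{A,j}(|AW_{\cdot j}|_\infty\vee|A^\top W_{\cdot j}|_\infty)$. Apply Hoeffding's inequality to $Y$ on each residue class modulo $k$, and use (A.1) for the variances of the Gaussian part. This shows that $\Gamma\le Ck^2\ell\sqrt m$ outside probability $T^{-20}$, and that $\|1+\Gamma\|_6\le Ck^2\ell T$.

At points of $W+\mathcal B_t$, and in directions from $\mathcal B_t$, the first and second derivatives of $S_a$ are bounded by
$$Ck^2(\Gamma+k^2)/\sqrt{mM}\qquad\text{and}\qquad Ck^4/\sqrt{mM}.$$
They vanish unless $I_A$ is within distance $2k$ of $t$. In that case call $a$ active at $t$. Each index is active at no more than $CM$ times.

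Put $b=C\beta k^4\ell/\sqrt M$. We may assume $b\le1$, since otherwise the assertion is trivial. Let $H(w)$ be the sum of exponentials that defines $f(w)$, and let $H_t(w)$ be its part over the indices active at $t$.

On the event $\Gamma\le Ck^2\ell\sqrt m$, moving from $W$ to a point of $W+\mathcal B_t$ changes each exponential by a factor of at most $e$. The derivatives of $\phi$ vanish beyond $2$. The chain rule therefore gives
$$\mathcal D_t\le C(b^3+b^2m^{-1/2})\,H_t(W)\,1\{H(W)\le2e\}.$$
Since $\sum_tH_t\le CMH$, we get $\sum_t\mathcal D_t\le C\beta^3k^{12}\ell^3m^{-1/2}$ on this event.

On its complement use $\mathcal D_t\le C\beta^3k^{12}(1+\Gamma)^3$ and the Cauchy–Schwarz inequality. Altogether, (B.2) is at most $C\beta^3k^{18}\ell^3m^{-1/2}\le C\ell^3m^{-1/20}$. Now apply (B.1). ∎

*Proof of Theorem 5.3.* Let $\gamma=1/m+\Psi^q/p_*$. We may assume $\gamma<1$. Put $k=\lceil\gamma^{-c_1}\rceil$ with $c_1=\min\{1/100,1/(2q)\}$, so that $k\le2m^{1/100}$. Let $\bar X_t$ be $X_t$ clipped coordinatewise to $[-k,k]$, and define
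$$Y_t=\mathbb E_{t-k+1}\bar X_t-\mathbb E\bar X_t,\qquad R_t=X_t-Y_t.$$
Clipping and conditional expectation are contractions. Hence no dependence measure of $Y$ exceeds the corresponding measure of $X$. Moreover,
$$\|R_{tj}\|_{q_0}\le k^{-\alpha}+2k^{1-q/q_0}.$$
Use this bound at lags below $L$, and $\Phi_{q,\alpha}(R)\le2$ at the other lags. Then
$$\Phi_{q_0,0}(R)\le C\min_{L\ge1}(Lk^{-c}+L^{-\alpha})\le C\lambda^2,\qquad\lambda^2=k^{-c_2},$$
for some $c_2=c_2(q,\alpha)\in(0,1]$.

We have $X_{\cdot i}^\top AX_{\cdot j}-Y_{\cdot i}^\top AY_{\cdot j}=R_{\cdot i}^\top AX_{\cdot j}+Y_{\cdot i}^\top AR_{\cdot j}$. Both terms are quadratic forms of the $3p$-dimensional process $(R/\lambda,\lambda X,\lambda Y)$. For that process, the parameters $\sigma$ and $\Psi$ are at most $C\lambda$ and $C\Psi/\lambda$. Apply Corollary 5.2(ii) with $\eta=\gamma^{1/2}\ge T^{-1/2}$. Outside probability $\gamma^{1/2}$,
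$$|\mathbf Q(X)-\mathbf Q(Y)|_\infty\le C\ell^4(\lambda^2+\lambda^{-2}\gamma^{1/q})\le C\ell^4\gamma^c.$$

Lemma B.2 replaces $Y$ by its Gaussian counterpart $Z'$. By (A.1), the covariance blocks of $X$ and $Y$ differ by at most $C\lambda^2$ in operator norm. Lemma B.1 then replaces $Z'$ by $Z$. The triangle inequality for $d$ completes the proof. ∎

## Appendix C: Proofs of Theorems 3.1 and 4.1

*Proof of Theorem 3.1.* There are at most $T^2$ matrices of the form $(1\{t-s=l,\ s,t\in I(u)\})$, and they belong to $\mathcal A(M,1)$. Corollary 5.2(ii) with $m=1$ gives the first bound.

For the second, let
$$a_{st}=\tfrac12K\{(t-s)/m\}\cos\{(t-s)\theta+\vartheta\}\,1\{s,t\in I(u)\}.\tag{C.1}$$
Then $A\in\mathcal A(M,m)$, and
$$\operatorname{Re}\{e^{-\iota\vartheta}(\hat F_{ij}-\mathbb E\hat F_{ij})(u,\theta)\}=Q_{A,ij}(X)/(\pi M).$$
This is a trigonometric polynomial of degree at most $m$ in $\theta$ and $1$ in $\vartheta$. By Bernstein's inequality for trigonometric polynomials, its largest absolute value on a grid of mesh $T^{-3}$ is at least $1-T^{-2}$ times its supremum. Apply Corollary 5.2(ii) to the grid. ∎

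*Proof of Theorem 4.1.* Put $\ell=\log T$. Note that $p\le T^{q/2}$, and that $m\ge T^c$ by (4.2). Let $\mathcal A$ consist of the matrices (C.1) and their negatives, on a grid as above that contains $\theta=\vartheta=0$. Let $\Sigma$ be the covariance of $X$.

*Step 1: Bias.* For fixed $i,j$, the covariances at lag $\pm h$ of both $X$ and $X(u)$ are bounded in absolute value by
$$\gamma_h=\sum_l(\delta_{l,2,i}\delta_{l+h,2,j}+\delta_{l,2,j}\delta_{l+h,2,i}),\qquad\text{and}\qquad\sum_{h\ge L}\gamma_h\le2(L+1)^{-\alpha}.\tag{C.2}$$
By (2.1), and (A.1) applied to the rows and columns of (C.1), replacing $X$ by $X(u)$ changes $\mathbb E\hat F_{ij}(u,\theta)$ by at most $C\mathcal KM\sqrt m/T$. For the stationary process $X(u)$, the bias is at most
$$C\sum_h\{1\wedge(h/m)\}^{\alpha'}\gamma_h+Cm/M\le C(\ell m^{-\alpha'}+m/M).$$
Thus (4.2) gives
$$(M/m)^{1/2}\sup_{u,\theta}|\mathbb E\hat F-F|_\infty=O(T^{-c}).\tag{C.3}$$
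In particular, the weights $w_{ij}=(\mathbb E\hat F_{ii}\,\mathbb E\hat F_{jj})^{1/2}$ lie in $[c,C]$. They depend on $u$ only through $I(u)$. By Bernstein's inequality they are $Cm$-Lipschitz in $\theta$. For a centered array $U$ define
$$\mathcal M(U)=\max_{A\in\mathcal A,\,i,j}\frac{|Q_{A,ij}(U)|}{\pi w_{ij}(u,\theta)\sqrt{mM}},$$
where the maximum runs over the grid points that index $\mathcal A$.

*Step 2: The Gaussian statistic.* By (A.1) we can write $Z_{\cdot j}=H_jg$, with $g$ standard normal and $|H_j|_{\rm op}\le1$. Also $|A|_{\rm op}\le3m$. Hence $\mathcal M:=\mathcal M(Z)=\max_aV_a$ for a family, closed under change of sign, of distinct polynomials
$$V_a=g^\top B_ag-\operatorname{tr}B_a,\qquad B_a=B_a^\top,\qquad|B_a|_F\le C,\qquad|B_a|_{\rm op}\le C(m/M)^{1/2}.$$
The Gaussian Hanson–Wright inequality (Rudelson and Vershynin (2013)) states that $|V_a|\le C(|B_a|_F\sqrt z+|B_a|_{\rm op}z)$ outside probability $2e^{-z}$. Hence $\mathbb E\mathcal M\le C\sqrt\ell$. We claim that, for every fixed $C$,
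$$\sup_x\mathbb P(|\mathcal M-x|\le C\ell^{-6})\to0.\tag{C.4}$$
This plays the role of Nazarov's (2003) inequality for linear forms.

First we show that one of the forms is nondegenerate. The covariance matrix of $(X_{t1}(u))_{t\in I(u)}$ has eigenvalues at least $2\pi c_0$. In operator norm it differs from that of $(X_{t1})_{t\in I(u)}$ by at most $C\sum_h\{(\mathcal KM/T)\wedge\gamma_h\}$, which tends to zero by (C.2). For $\theta=\vartheta=0$ we have $|A|_F^2\ge cmM$. The corresponding form with $i=j=1$ thus has $|B_a|_F\ge c$ and $|B_a|_{\rm op}\to0$. It is asymptotically normal after standardization, so $\mathbb P(\mathcal M<1/\ell)\to0$.

Let $\mathcal L=\Delta-g\cdot\nabla$ be the Ornstein–Uhlenbeck operator, so that $\mathcal LV_a=-2V_a$. Put $\mathcal M_\beta=\beta^{-1}\log\sum_ae^{\beta V_a}$ and $\pi_a=e^{\beta(V_a-\mathcal M_\beta)}$. Then
$$\mathcal L\mathcal M_\beta=-2\sum_a\pi_aV_a+\beta\Big(\sum_a\pi_a|\nabla V_a|_2^2-\Big|\sum_a\pi_a\nabla V_a\Big|_2^2\Big)\ge-2\mathcal M.$$
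Integrating by parts against $\epsilon\wedge(\mathcal M_\beta-x)_+$ gives
$$\mathbb E\big[1\{x<\mathcal M_\beta<x+\epsilon\}|\nabla\mathcal M_\beta|_2^2\big]\le2\epsilon\,\mathbb E\mathcal M.$$
The maximizing index $a^*$ is almost surely unique. Letting $\beta\to\infty$, Fatou's lemma yields
$$\mathbb E\big[1\{x<\mathcal M<x+\epsilon\}|\nabla V_{a^*}|_2^2\big]\le C\epsilon\sqrt\ell.$$

With probability tending to one, all indices satisfy
$$|V_a|\le C\ell|B_a|_F,\qquad|\nabla V_a|_2=2|B_ag|_2\ge|B_a|_F-C\sqrt\ell\,|B_a|_{\rm op}.$$
The second bound follows from Gaussian concentration and $\mathbb E|B_ag|_2\ge|B_a|_F/\sqrt3$. On this event, $\mathcal M\ge1/\ell$ implies $|\nabla V_{a^*}|_2\ge c\ell^{-2}$. Therefore $\mathbb P(x<\mathcal M<x+\epsilon)\le C\epsilon\ell^5+o(1)$ uniformly in $x$. This proves (C.4).

*Step 3: The bootstrap covariance.* Given the data, $Z^*$ is centered Gaussian with covariance
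$$\hat\Sigma^{ij}_{st}=\Big(1-\frac{|s-t|}k\Big)_+\frac1M\sum_{r=0}^{M-1}X_{[s+r],i}X_{[t+r],j}.$$
The map $r\mapsto[s+r]$ is injective. So the sum is a quadratic form whose matrix has $M$ unit entries, at most one in each row and column. Apply Corollary 5.2(ii) with $\eta=1/\ell$. With probability tending to one, all these averages are within $C\ell^5(m/M)^{1/2}$ of their means.

If $|s-t|<k$, then for all but at most $k$ values of $r$ the pair $([s+r],[t+r])$ is a translate of $(s,t)$ by at most $M$. By (2.1), the mean of the average is therefore within $C(\mathcal KM/T+k/M)$ of $\Sigma^{ij}_{st}$. By (C.2), the triangular weights change each absolute row or column sum by at most $C(k^{-1/2}+k^{-\alpha/2})$. Hence, with probability tending to one,
$$\max_{i,j}|\hat\Sigma^{ij}-\Sigma^{ij}|_{\rm op}\le Ck^2T^{-c}+C(k^{-1/2}+k^{-\alpha/2}).$$
The right side is smaller than every fixed negative power of $\ell$.

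*Step 4: Conclusion.* Choose $C_*$ so large that the bound in Theorem 5.3 is $O(\ell^{-6})$. Lemma B.1 and Step 3 give the same bound for the conditional law of $\mathbf Q(Z^*)$, with probability tending to one. The event $\{\mathcal M(U)\le x\}$ is a rectangle for $\mathbf Q(U)$, and the weights lie in $[c,C]$. By (C.4), the law of $\mathcal M(X)$ and the conditional law of $\mathcal M(Z^*)$ thus approach the law of $\mathcal M$ in Kolmogorov distance, the latter in probability.

In particular, both statistics are $O_{\mathbb P}(\sqrt\ell)$. It follows that $\hat F_{jj}/\mathbb E\hat F_{jj}=1+O_{\mathbb P}(T^{-c})$ uniformly. Together with (C.3) and the grid approximation, this shows that $\mathcal T-\mathcal M(X)$ and $\mathcal T^*-\mathcal M(Z^*)$ are $O_{\mathbb P}(T^{-c})$. A further use of (C.4) proves the first assertions.

The distribution function of $\mathcal M$ is continuous. For each small $\epsilon>0$, with probability tending to one, $\hat c$ lies between its quantiles of orders $1-\tau-\epsilon$ and $1-\tau+\epsilon$. The coverage statement follows. ∎

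## Appendix D: Proof of Theorem 3.2

Adding independent components can only increase $\varphi_T$. We may therefore take $p$ to be the smallest integer allowed. Put
$$\ell=\log T,\qquad N=pT/M,\qquad x=\ell^{D+1}\sqrt{mM}.$$
Then $\ell^{C^*}\le N\le T^C$ for large $T$. Let $e_t,e_t'$ be independent standard normal variables. For a window $I$ let $A=(K\{(t-s)/m\})_{s,t\in I}$. For a scalar series $X$ put $S=X^\top AX=2\pi M\hat F(u,0)$.

We shall construct a centered stationary scalar series $X_t$, depending on at most $CM\ell$ recent inputs, such that
$$\|X-e\|_{q,\alpha}\to0,\qquad\mathbb P(S-\mathbb ES\ge cx)\ge c\ell^2/N.\tag{D.1}$$
This suffices. Among $p$ independent copies of the series and well-separated windows, there are at least $cN/\ell$ independent copies of $S$. With probability tending to one, one of them exceeds its mean by $cx$. The first part of (D.1) gives uniform convergence of the spectral density to $1/(2\pi)$. Multiplication by a constant then ensures $\Phi_{q,\alpha}\le1$.

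We need two preliminary facts. First, Chebyshev's inequality and the symmetry $e\mapsto-e$ give, for every fixed vector $y$,
$$\mathbb P\{(e+y)^\top A(e+y)\ge M+y^\top Ay-C\sqrt{mM}\}\ge1/4.\tag{D.2}$$

Second, let $L\ge1$ be an integer and let $T^{-C}\le v=o(1)$. There is a stationary process $V_t\in[0,1]$, depending on the last $CL\ell$ values of $e'$, such that
$$\mathbb EV_t\le v,\qquad\mathbb P\Big(\sum_{t=0}^{L-1}V_t\ge L/2\Big)\ge cv,\qquad\|V\|_{q,\alpha}\le C\ell^{2+\alpha}v^{1/q}L^{1/2+\alpha}.\tag{D.3}$$
To construct it, choose $z$ with $\mathbb P(e_0>z)=v$, so that $1\le z\le C\sqrt\ell$. Put
$$L'=\lceil8Lz^2\rceil,\qquad W_t=L'^{-1/2}\sum_{h=0}^{L'-1}e'_{t-h},\qquad V_t=1\wedge z(W_t-z)_+.$$
The first bound in (D.3) is immediate.

For the second, Mills' ratio gives $\mathbb P(W_0\ge z+3/z)\ge cv$. Given such a value of $W_0$, each $W_t$ with $0\le t<L$ has conditional mean at least $z+2/z$ and conditional variance at most $1/(4z^2)$. So $V_t=1$ with conditional probability at least $3/4$. Apply Markov's inequality to $\sum_t(1-V_t)$.

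For the third, replace one input $e'$ by a copy $e''$, and let $\tilde W_t$ be the resulting value of $W_t$. Then $V_t$ changes by at most
$$zL'^{-1/2}|e'-e''|\,(1\{W_t>z\}+1\{\tilde W_t>z\}).$$
Splitting at $|e'-e''|=C\sqrt\ell$ bounds the $L^q$ norm of this change by $C\ell v^{1/q}L'^{-1/2}$. Only $L'$ lags contribute, and (D.3) follows.

We now distinguish cases according to the term that attains the minimum in (1.3). In each case the construction will satisfy
$$\|X-e\|_{q,\alpha}\le C\ell^{C'}(p_*/p)^{1/q},\qquad C'=C'(q,\alpha,D).\tag{D.4}$$
For large $C^*$ this tends to zero, and so does $\ell^3/N$.

*Case 1: $Tp_*=(mM)^{q/4}$.* Let $v=\ell^2/(pT)$. Let $\varsigma_t$ be i.i.d. and independent of $e$, equal to $\pm1$ with probability $v/2$ each and to zero otherwise. Put $X_t=e_t+\sqrt x\,\varsigma_t$. Then $\|X-e\|_{q,\alpha}\le2\sqrt x\,v^{1/q}$, which gives (D.4).

We have $Mv=\ell^2/N\to0$ and $\mathbb ES=M+o(x)$. With probability at least $Mv/2$, exactly one $\varsigma_t$ in $I$ is nonzero. On that event $y=\sqrt x\,\varsigma$ satisfies $y^\top Ay=x$. Now (D.2) gives (D.1).

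*Case 2: $Tp_*=(M/m)^{q/4}m^{1+\alpha q}$.* Take $L=\lfloor c_1m\rfloor$, where $K\ge1/2$ on $[-c_1,c_1]$. Take $v=\ell^3m/(pT)$, and put
$$X_t=e_t+m^{-1}\sqrt x\,\tilde V_t,\qquad\tilde V_t=V_t-\mathbb EV_t.$$
Then (D.3) gives (D.4).

The window contains at least $cM/(m\ell)$ intervals of length $L$ on which the restrictions of $V$ are independent. With probability at least $cvM/(m\ell)=c\ell^2/N$, the sum of $V$ over one of them is at least $L/2$. Since $K\ge0$, on this event
$$\tilde V^\top A\tilde V\ge L^2/8-6vmM.$$
On the other hand, $\mathbb E\tilde V^\top A\tilde V\le3vmM$, and $vmM=m^2\ell^3/N=o(m^2)$. Again (D.2) gives (D.1).

*Case 3: $Tp_*=M^{1+\alpha q}$.* Take $L=M$, $v=\ell^2/N$ and $b=x/M=o(1)$. Put
$$X_t=e_t+bV_tU_t,\qquad U_t=m^{-1}\sum_{h=1}^me_{t-h}.$$
Independence of $U$ and $V$, together with (D.3), gives
$$\|X-e\|_{q,\alpha}\le Cb\,v^{1/q}\big(m^{-1/2}\ell^{2+\alpha}M^{1/2+\alpha}+m^\alpha\big),$$
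which implies (D.4).

Given $V$, the series $X$ is Gaussian, and its covariance has operator norm at most $4$. Hence $\operatorname{Var}(S\mid V)\le CmM$. Since $K\ge0$ and $0\le\mathbb E(U_sU_t)\le1/m$, direct expansion gives
$$M+cb\Big(\sum_{t\in I}V_t-m\Big)\le\mathbb E(S\mid V)\le M+5b\sum_{t\in I}V_t.$$
Thus $\mathbb ES\le M+5vx=M+o(x)$. By (D.3), $\mathbb E(S\mid V)\ge M+cx$ with probability at least $cv$. The conditional Chebyshev inequality gives (D.1). ∎
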